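# Nesterov's Method Halts by Synchronization: A Water-Filling Law for the Halting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halting time of an algorithm is usually inferred from its convergence rate. Under Nesterov's method, however, every eigenmode of the gradient oscillates, so the method can also halt because its slow modes pass through zero together. We show that this is what happens on square random least squares problems solved to high accuracy, and we compute the halting time to leading order. It is given by a *water-filling rule* on the small eigenvalues of the Hessian. At small polynomial tolerances it has a new universal limit law, whose formula omits the smallest eigenvalue over a whole range of exponents. With noisy targets and tolerance $d^{-6}$, the method halts after about $\frac{384}{\pi^2}d^2(\log\log d)^3/\log^2 d$ steps, although the gradient needs order $d^2$ steps to stay below the tolerance.

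## 1 Introduction

The complexity of a first-order method is normally read off from a rate. One bounds or averages the gradient at step $k$, then solves for the step at which it reaches the tolerance $\varepsilon$. Paquette, van Merriënboer, Paquette and Pedregosa [1] justified this for large random least squares problems: at fixed $\varepsilon$, the halting time converges to its average-case prediction. They also showed that the residual polynomials of Nesterov's method behave like a Bessel function times an exponential damping factor.

Together these findings raise a question. The halting time is a first passage time, and Bessel functions have zeros. The damping eventually removes all but a few eigenmodes, and the survivors keep oscillating. *Can they vanish together and stop the algorithm early? If so, when does it stop?*

They can. We measure the effect by comparing the *halting time* with the *settling time*,
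$$T_\varepsilon=\inf\{k>0:\|\nabla f(x_k)\|^2\le\varepsilon\},\qquad S_\varepsilon=\sup\{k:\|\nabla f(x_k)\|^2>\varepsilon\}.$$
For gradient descent with the standard step these differ by one. For Nesterov's method they differ at leading order.

| Tolerance $\varepsilon$ | Halting time | Settling time |
|---|---|---|
| $(L^\alpha/d)^6$, $\alpha>1$ | $\big(\frac{\alpha-1}{2}C_*\varepsilon^{-1}\log L\big)^{1/3}$ | $\big(\frac{\alpha+1}{2}C_*\varepsilon^{-1}\log L\big)^{1/3}$ |
| $d^{-6}$ | $\frac{384}{\pi^2}d^2(\log L)^3/L^2$ | of order $d^2$ |
| $d^{-6-\kappa}$, $\kappa>0$ | $4\Psi_\kappa\, d^2L$ | $4(\kappa/\xi_1)\,d^2L$ |

**Table 1.** Leading-order behavior with noisy targets. Here $L=\log d$ and $C_*=128\widetilde R^2/\pi^2$, where $\widetilde R$ is the noise level. The random variables $\Psi_\kappa$ and $\xi_1$ are defined below.

**Notation.** Limits are taken as $d\to\infty$, and $L=\log d$ throughout. We write $a\asymp b$ if $a/b$ lies between positive constants, and $x_+=\max(x,0)$. The symbols $O_P$ and $o_P$ denote bounds in probability.

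### 1.1 Main results

We consider the problem of [1] in its non-strongly convex case, where $A$ is a $d\times d$ matrix with i.i.d. entries:
$$f(x)=\frac1{2d}\|Ax-b\|^2,\qquad b=A\widetilde x+\eta .$$
Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $H=A^TA/d$, and put $u_i=\lambda_i/\lambda_d$. Nesterov's method starts from $y_0=x_0$ and iterates
$$x_{k+1}=y_k-\lambda_d^{-1}\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\tfrac{k}{k+3}(x_{k+1}-x_k).$$

Set $\nu=6$ for noisy targets and $\nu=8$ for noiseless ones. We parametrize the tolerance by $h$, where
$$\varepsilon=e^{-h}(L/d)^\nu ,$$
and define the *water-filling time*
$$W=\min\Big\{t\ge0:\ \sum_{i\ge1}(h-tu_i)_+\le4L\ \text{ and }\ \sum_{i\ge2}(h-tu_i)_+\le2L\Big\}.\tag{1}$$
All results hold under Assumptions 1 and 2 of Section 2.

**Theorem 1.1 (Water-filling law).** *If $h\to\infty$ and $h=O(L)$, then $T_\varepsilon/W\to1$ in probability.*

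The intuition for (1) is as follows. Mode $i$ has squared amplitude roughly $\varepsilon e^{h-ku_i}$, so its phase must lie within $\rho_i=e^{-(h-ku_i)_+/2}$ of a zero. There are about $d^2$ iterations to choose from, which requires $\prod_{i\ge1}\rho_i\ge d^{-2}$. The slowest mode crosses zero only about $d$ times, which requires $\prod_{i\ge2}\rho_i\ge d^{-1}$.

When $h\le2L$, the second constraint in (1) implies the first. In this range *the smallest eigenvalue, and with it the condition number, drops out of the formula for the halting time.*

Let $\xi_1\le\xi_2\le\cdots$ be the real hard-edge process, the limit of $(d^2\lambda_i)_{i\ge1}$ for Gaussian $A$. For $\kappa>0$ define
$$\Psi_\kappa=\max\Big\{\sup_{j\ge1}\frac{j\kappa-4}{\xi_1+\dots+\xi_j},\ \ \sup_{j\ge2}\frac{(j-1)\kappa-2}{\xi_2+\dots+\xi_j}\Big\}.$$

**Theorem 1.2 (Universal limit law).** *Suppose also that the entries of $A$ have all moments, and let $\varepsilon=d^{-\nu-\kappa}$. Then*
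$$\frac{(T_\varepsilon,S_\varepsilon)}{4d^2L}\longrightarrow\Big(\Psi_\kappa,\frac{\kappa}{\xi_1}\Big)\quad\text{in distribution},$$
*and $0<\Psi_\kappa<\kappa/\xi_1$ almost surely. As $t\to\infty$,*
$$\Pr(\Psi_\kappa>t)\asymp t^{-q^2/2},\qquad q=\begin{cases}\lfloor2/\kappa\rfloor+2,&\kappa\le4,\\1,&\kappa>4.\end{cases}$$

Closer to the threshold, a growing number of modes synchronize and the halting time is deterministic.

**Theorem 1.3 (Cubic law).** *If $h\to\infty$ and $h=o(L)$, then*
$$T_\varepsilon=(1+o_P(1))\,\frac{16}{9\pi^2}\,\frac{d^2h^3}{L^2}.$$

The last result describes how the effect sets in.

**Theorem 1.4 (Onset).** *Let the targets be noisy and $\varepsilon=(L^\alpha/d)^6$ with $\alpha>1$. Then, in probability,*
$$\frac{\varepsilon T_\varepsilon^3}{\log L}\to\frac{\alpha-1}{2}C_*,\qquad \frac{\varepsilon S_\varepsilon^3}{\log L}\to\frac{\alpha+1}{2}C_* .$$

### 1.2 Comparison between halting and settling

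With noisy targets, the ratio $T_\varepsilon/S_\varepsilon$ is not monotone in the tolerance. In Theorem 1.4 it tends to $(\frac{\alpha-1}{\alpha+1})^{1/3}$. At $\varepsilon=d^{-6}$ it tends to zero. At smaller powers of $d$ it converges in distribution to a variable in $(0,1)$.

Synchronization also reduces the cost of badly conditioned samples. The limiting settling time $\kappa/\xi_1$ always has infinite mean. The limiting halting time has finite mean exactly when $\kappa\le4$, and its tail exponent jumps at $\kappa=4$ and at $\kappa=2/j$ for each integer $j\ge1$.

Our proofs use the fine-scale distribution of the small singular values, so they need a density for the entries. We do not treat Bernoulli matrices or the window $h=O(1)$. All statements concern exact arithmetic.

**Related work.** The average-case rates of [1] were extended to general spectral edges by Cunha et al. [2]. Both works use a limiting spectral measure, which averages the oscillations out. Halting time universality is known for the conjugate gradient method [3]. For eigenvalue algorithms at polynomially small tolerance, Deift and Trogdon [4] obtained limit laws governed by an extreme eigenvalue gap. In Theorem 1.2 the number of eigenvalues involved is random, and the mechanism is arithmetic.

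The ripples of Nesterov's method motivate restart schemes [5, 6]. The closest observation we know is by Su, Boyd and Candès [7, §3.2], who note the common period of two modes in a two-dimensional example. The Legendre form of the residual polynomials is from [1], and the Gegenbauer form appears in Kindermann [8].

The counting behind (1) is that of recurrence times for oscillators [9] and hitting times for torus flows [10]. Our use of second moments with coprime multipliers is standard in metric Diophantine approximation, going back to [11]. Here the frequencies are dependent and shrink with $d$, and their number may grow.

Section 2 states the assumptions, and Section 3 separates the residual polynomials into amplitude and phase. Section 4 determines how closely the phases can align. Section 5 proves the theorems.

## 2 Problem setting

### 2.1 Assumptions and tools

The laws below do not depend on $d$.

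**Assumption 1 (Initialization, signal and noise).** We have $x_0-\widetilde x=Rd^{-1/2}z$ and $\eta=\widetilde Rz'$, with $R>0$ and $\widetilde R\ge0$. The objects $A,z,z'$ are independent. Each of $z,z'$ has i.i.d. entries with mean zero, variance one, finite fourth moment and bounded density. The noisy case is $\widetilde R>0$.

**Assumption 2 (Data matrix).** The entries of $A$ are i.i.d. with mean zero, variance one and finite fourth moment. They have a density $e^{-V}$ with $V\in C^2(\mathbb R)$ and $V''\le\Lambda$.

Assumption 2 gives
$$V(a+t)\le V(a)+tV'(a)+\Lambda t^2/2.\tag{2}$$
Integrating $e^{-V(a+t)}$ over $t$ shows that the density is bounded. Integrating over $a$ gives $\mathbb E\,e^{-tV'(A_{11})}\le e^{\Lambda t^2/2}$, so $V'(A_{11})$ is centered and subgaussian.

**Tools from random matrix theory.** We use the following results.

- **(R1)** $\lambda_d\to4$ in probability [12, Theorem 5.8], and $1/(d^2\lambda_1)$ is tight [13, Theorem 1.1].
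- **(R2)** If a vector has independent coordinates with densities at most $K$, its orthogonal projection on any $j$-dimensional subspace has density at most $(CK)^j$ [14, Theorem 1.1].
- **(R3)** A $d\times d$ matrix with i.i.d. centered subgaussian entries has norm at most $C\sqrt d$ with probability tending to one [15, Theorem 4.4.5].
- **(R4)** If the entries have all moments, $(d^2\lambda_i)_{i\le j}$ converges in distribution to $(\xi_i)_{i\le j}$ for each fixed $j$. See [16] for Gaussian entries and [17, §6] for universality.
- **(R5)** For Gaussian entries and fixed $q$, we have $\Pr(d^2\lambda_q\le x)\asymp x^{q^2/2}$, uniformly in $d\ge2q$ and small $x$ [18, Theorem 1.2]. The same therefore holds for $\xi_q$.

Define the *frequencies* $\theta_i\in(0,\pi/2]$ by $\sin^2\theta_i=u_i$, and the event
$$\mathcal G_B=\{3\le\lambda_d\le5,\ \ i/B\le d\sin\theta_i\le Bi\ \text{ for all }i\}.$$
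The next lemma is proved in Appendix A.

**Lemma 2.1 (Location of the frequencies).** *We have $\lim_{B\to\infty}\liminf_d\Pr(\mathcal G_B)=1$. If $j\to\infty$ and $j=o(d)$, then $d\sin\theta_j/j\to\pi/4$ in probability.*

### 2.2 Examples of data distributions

Assumption 2 holds for the Gaussian law and for the normalized Student law with five degrees of freedom, both simulated in [1]. After normalization, it also holds for any variable with a finite fourth moment plus an independent $N(0,s^2)$, however small the fixed $s>0$ is. Such a convolution has $V''\le s^{-2}$.

## 3 From polynomials to phases

Let $P_k$ be the residual polynomial, so that $\nabla f(x_k)=P_k(H)\nabla f(x_0)$. We need its phase to accuracy nearly $d^{-2}$, so we use an exact formula in place of the Bessel approximation.

For $0<\theta\le\pi/2$, let $z=(\mathrm i\cot\theta-1)/2$ and $Y_k\sim\mathrm{Beta}(3/2,k)$. Using principal branches, define
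$$F_k(\theta)=\mathbb E\sqrt{1+Y_kz},\qquad \Phi_k(\theta)=(k+\tfrac12)\theta-\tfrac\pi4+\arg F_k(\theta).$$

**Lemma 3.1 (Amplitude and phase).** *For $k\ge1$ and $\lambda=\lambda_d\sin^2\theta$,*
$$P_k(\lambda)=\sqrt{\frac8\pi}\,\frac{\Gamma(k)}{\Gamma(k+\frac32)}\,\frac{\cos^{k+1}\theta}{\sin^{3/2}\theta}\,|F_k(\theta)|\sin\Phi_k(\theta).\tag{3}$$

*(a) If $k\sin\theta\ge1$, then*
$$|F_k-1|\le\frac{3}{4k\sin\theta},\qquad|\partial_\theta\Phi_k-k-\tfrac12|\le\frac3{4k\sin^2\theta},\qquad|\Phi_{k+1}-\Phi_k-\theta|\le\tfrac34\theta .$$
*In particular $\partial_\theta\Phi_k\asymp k$.*

*(b) If $k\sin\theta\ge1$ and $x=(k+\frac12)\theta$, then $\Phi_k=x-\frac\pi4+\frac3{8x}+O(x^{-2}+\theta/k)$.*

*(c) If $k\sin\theta\le1$ and $\theta\le1/10$, then $P_k(\lambda)\ge1/4$.*

*Proof.* Let $v=\cos\theta$ and let $\mathcal L_k$ be the Legendre polynomial. By [1, §3.1] and the Legendre derivative identity,
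$$P_k=\frac{2v^{k+1}}{k(1-v^2)}\big(v\mathcal L_k(v)-\mathcal L_{k+1}(v)\big)=v^{k+1}\frac{\mathcal L_k'(v)}{\mathcal L_k'(1)}.$$
Gegenbauer's integral for $\mathcal L_k'=C_{k-1}^{(3/2)}$ gives
$$\frac{\mathcal L_k'(v)}{\mathcal L_k'(1)}=\frac2\pi\int_{-1}^1(\cos\theta+\mathrm is\sin\theta)^{k-1}\sqrt{1-s^2}\,ds .$$
The number $w=\cos\theta+\mathrm is\sin\theta$ has modulus at least $\cos\theta$ and argument in $[-\theta,\theta]$. In case (c) this gives $P_k\ge\cos^{2k}\theta\,\cos(1.01)\ge1/4$.

Next, $(1-s^2)\sin^2\theta=(1-we^{\mathrm i\theta})(1-we^{-\mathrm i\theta})$, and the right side has a holomorphic square root in the unit disc. Deform the chord from $e^{-\mathrm i\theta}$ to $e^{\mathrm i\theta}$ into two radii and put $w=(1-y)e^{\pm\mathrm i\theta}$. We obtain
$$\frac{\mathcal L_k'(v)}{\mathcal L_k'(1)}=\frac4{\pi\sin^2\theta}\operatorname{Im}\Big[e^{\mathrm ik\theta}\int_0^1(1-y)^{k-1}\sqrt y\,\sqrt{1-(1-y)e^{2\mathrm i\theta}}\,dy\Big].$$
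Since $1-(1-y)e^{2\mathrm i\theta}=2\sin\theta\,e^{\mathrm i(\theta-\pi/2)}(1+yz)$, formula (3) follows.

For (a), note that
$$|z|=\frac1{2\sin\theta},\qquad|\partial_\theta z|=\frac1{2\sin^2\theta},\qquad\mathbb EY_k=\frac3{2k+3}.$$
We have $\operatorname{Re}(1+Y_kz)\ge1/2$. On that half-plane the square root is $2^{-1/2}$-Lipschitz. Its values lie in $\{\operatorname{Re}\ge2^{-1/2}\}$, where $\arg$ is $\sqrt2$-Lipschitz. This proves the first two bounds. For the third, couple $Y_{k+1}\le Y_k$ to get
$$|\arg F_{k+1}-\arg F_k|\le|z|\,\mathbb E(Y_k-Y_{k+1})\le\frac3{4k^2\sin\theta}\le\frac34\theta .$$

Finally, $|\sqrt{1+w}-1-w/2|\le|w|^2/2$ and $\mathbb EY_k^2=O(k^{-2})$. Hence $\arg F_k=\frac{3\cot\theta}{4(2k+3)}+O(x^{-2})$, which gives (b). ∎

Write $G_k=\|\nabla f(x_k)\|^2$ and $A=\sum_i\sqrt{d\lambda_i}\,w_iv_i^T$. Then $G_k=\sum_i\gamma_i^2P_k(\lambda_i)^2$, where
$$\gamma_i=\lambda_i\langle v_i,x_0-\widetilde x\rangle-\sqrt{\lambda_i/d}\,\langle w_i,\eta\rangle=:g_i\sqrt{(R^2\lambda_i^2+\widetilde R^2\lambda_i)/d}.$$
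Given $A$, the variable $g_i$ has variance one and, by (R2), a uniformly bounded density. Thus
$$\mathbb E[g_i^2\mid A]=1,\qquad\mathbb E\big[|\log g_i^2|\mid A\big]\le C.\tag{4}$$
On $\mathcal G_B$, Lemma 3.1 gives, for all $k\ge Bd$,
$$G_k\asymp k^{-3}d^{\,6-\nu}\sum_ig_i^2\,i^{\nu-7}(1-u_i)^{k+1}\sin^2\Phi_k(\theta_i).\tag{5}$$
The comparison holds term by term, with constants depending on $B$.

## 4 The slow modes synchronize

### 4.1 Resampling the hard edge

Call a sequence of random vectors $(\theta_1,\dots,\theta_m)$ *spread* if the coordinates are independent and uniform on deterministic intervals $I_i=[(1-o(1))\bar\theta_i,\bar\theta_i]$, with both $\bar\theta_i$ and $|I_i|$ equal to $d^{-1+o(1)}$. All these estimates are required uniformly in $i$.

**Lemma 4.1 (Reduction to independent frequencies).** *Let $m\le L^D$ for a fixed $D$. If a property holds with probability tending to one for every spread sequence, then it does so for the lowest $m$ frequencies of $A$. The property may involve the parameters $\langle w_i,\eta\rangle^2$, provided the hypothesis holds uniformly in their values.*

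*Proof.* Let $\zeta=e^{-\sqrt L}$. Fix $\zeta\ge t_1\ge\dots\ge t_m\ge0$ and put $t_i=0$ for $i>m$. Form $A'$ by replacing $s_i=\sqrt{\lambda_i}$ with $s_i'=e^{-t_i}s_i$, keeping the singular vectors. The order of the singular values is preserved, so $A\mapsto A'$ is injective.

In singular value coordinates, Lebesgue measure is a constant times $\prod_{i<j}(s_j^2-s_i^2)\,ds$ times Haar measures. For $i<j$ we have $s_j'^2-s_i'^2\ge e^{-2t_j}(s_j^2-s_i^2)$. The Jacobian of $A\mapsto A'$ is therefore at least
$$\prod_je^{-(2j-1)t_j}\ge e^{-m^2\zeta}=1-o(1).$$

Apply $V'$ to $A$ entrywise. By (R3) and Lemma 2.1, with probability $1-o(1)$ we have $\|V'(A)\|_{\rm op}\le C\sqrt d$ and $ds_m\le mL$. On this event the nuclear norm of $A'-A$ is at most $\zeta m^2L/\sqrt d$. By (2),
$$\sum_{a,b}\big(V(A'_{ab})-V(A_{ab})\big)\le C\zeta m^2L+\Lambda(\zeta m^2L)^2/d=o(1).$$
Changing variables gives $\Pr(A\in\mathcal E)\ge\Pr(A'\in\mathcal E)-o(1)$, uniformly in Borel sets $\mathcal E$ and in $t$. So the laws of $A$ and $A'$ are $o(1)$ apart in total variation. The same is true of $(A,\eta)$ and $(A',\eta)$.

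Now choose the $t_i$ independently, with $t_i$ uniform on $[\frac{m-i}m\zeta,\frac{m-i+1}m\zeta]$. Condition on $\eta$ and on $A\in\mathcal G_B$. The new frequencies $\theta_i'=\arcsin(e^{-t_i}\sin\theta_i)$ are independent. Each has density proportional to $\cot\theta$ on an interval of length $\asymp\theta_i\zeta/m$. Their joint law is thus within $O(m\zeta)$ of a spread law, uniformly in the conditioning. The parameters $\langle w_i,\eta\rangle^2$ are unchanged. Let $d\to\infty$, then $B\to\infty$. ∎

### 4.2 Limits on synchronization

**Proposition 4.1.** *Let $m=o(L)$ and fix $c,D>0$. With probability tending to one, both statements below hold.*

*(a) For all integers $k\in[d^{1.1},d^2L^D]$, all $j\le m$ and all $\rho\in[0,1]$,*
$$\prod_{i\le j}\big(\sin^2\Phi_k(\theta_i)+\rho^2\big)\ge d^{-4-c}(1+d\rho)^2 .$$

*(b) For $1\le k\le d^{1.1}$, we have $P_k(\lambda_1)^2\ge d^{-2.8}$.*

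*Proof.* By Lemma 4.1 we may take the frequencies spread.

(a) Factors $C^m=d^{o(1)}$ can be absorbed by changing $c$. It therefore suffices to prove, for each $c\in(0,1)$, that
$$\prod_{i\le m}\big(|\sin\Phi_k(\theta_i)|+\rho\big)\ge x:=d^{-2-c}(1+d\rho).\tag{6}$$
By monotonicity we need only consider $\rho=0$ and the $O(L)$ powers of two in $[1/d,1]$.

Since $\partial_\theta\Phi_k\asymp k$ and $k|I_i|\ge1$, the phase $\Phi_k(\theta_i)$ modulo $\pi$ has bounded density. With $s=1-c/6$ this gives $\mathbb E|\sin\Phi_k(\theta_i)|^{-s}\le C$. By independence and Markov's inequality,
$$\Pr\Big(\prod_{i\le m}|\sin\Phi_k(\theta_i)|\le x\Big)\le C^mx^s\le x\,d^{c/2+o(1)}.$$

Apply this on a grid of integers with spacing $1+\lfloor\rho/(2\max_i\bar\theta_i)\rfloor$. The grid has at most $d^{2+o(1)}/(1+d\rho)$ points, so the total failure probability is $d^{-c/2+o(1)}$. By Lemma 3.1(a), every $k$ has a grid point at which all $m$ phases differ from those at $k$ by at most $\rho$. This proves (6).

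(b) Lemma 3.1(c) covers $k\sin\theta_1\le1$. Otherwise $k\ge d^{1-o(1)}$, and Lemma 3.1(a) gives
$$\Pr\big(k\sin\theta_1\ge1,\ |\sin\Phi_k(\theta_1)|\le d^{-1.2}\big)\le Cd^{-1.2}\Big(1+\frac1{k|I_1|}\Big)=d^{-1.2+o(1)}.$$
Take a union bound over $k\le d^{1.1}$. Outside the exceptional event, (3) gives $P_k(\lambda_1)^2\ge d^{-2.7-o(1)}$. ∎

### 4.3 Attaining the limits

**Proposition 4.2.** *Let $m=o(L)$, and fix $c,\delta,D>0$ and $\phi\in\mathbb R$. With probability tending to one, the following holds simultaneously for all $K\in[d^2L^{-D},d^2L^D]$ and all $\rho_1,\dots,\rho_m\in(0,1]$ satisfying*
$$\prod_{i\ge1}\rho_i\ge d^{-2+c},\qquad\prod_{i\ge2}\rho_i\ge d^{-1+c}.$$
*There is an integer $k\in[K,(1+\delta)K]$ with*
$$|\sin\Phi_k(\theta_1)|\le\rho_1,\qquad|\sin(\Phi_k(\theta_i)-\phi)|\le\rho_i\quad(2\le i\le m).$$

*Proof.* Take the frequencies spread and assume $c<1$. Round each $\rho_i$ down to a power of $e$, and round $K$ up to a power of $\sqrt{1+\delta}$. This only replaces $c$ and $\delta$ by smaller constants. The number of remaining choices is at most $O(\log L)\binom{\lceil3L\rceil+m}{m}=d^{o(1)}$.

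*Step 1: coordinates.* Choose an integer $Q\equiv1\pmod4$ with $Q\sim d^{c/2}$, and put
$$z_1=\frac{\pi Q}{4\theta_1},\qquad z_i=\frac{Q\theta_i}{4\theta_1}\quad(i\ge2).$$
The density of $z_1$ is constant up to a factor $1+o(1)$, on an interval whose length diverges. Given $\theta_1$, the other $z_i$ are independent and uniform on intervals of length at least $d^{c/2-o(1)}$. At a single cost of $o(1)$ in total variation, we may therefore treat the fractional parts of $z_1,\dots,z_m$ as i.i.d. uniform and independent of $\lfloor z_1\rfloor$.

*Step 2: sampling at zeros of the slowest mode.* Fix $K$ and the $\rho_i$. Let $p_0=4K\bar\theta_1/(\pi Q)=d^{1-c/2+o(1)}$. Let $\mathcal P$ be the set of primes $p\equiv1\pmod4$ in $[(1+\delta/3)p_0,(1+2\delta/3)p_0]$. The prime number theorem for progressions gives $|\mathcal P|=d^{1-c/2+o(1)}$.

For $p\in\mathcal P$ put $n=Qp=d^{1+o(1)}$. Let $k$ be the integer nearest to
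$$\frac1{\theta_1}\Big(\frac{\pi n}4-\frac3{2\pi n}\Big)-\frac12=pz_1-\frac12-\frac{6z_1}{\pi^2Qn},$$
and let $r$ be its distance from this number. For large $d$ we have $k\in[K,(1+\delta)K]$. Lemma 3.1(b) gives
$$\Phi_k(\theta_1)=\pi\tfrac{n-1}4\pm r\theta_1+O(d^{-2+o(1)}),\qquad\Phi_k(\theta_i)=\pi pz_i-\tfrac\pi4+O(d^{-1+o(1)})\quad(i\ge2).$$
Note that $(n-1)/4$ is an integer.

Define arcs $J_{p,i}\subset\mathbb R/\mathbb Z$ as follows.

- $J_{p,1}$ has center $\frac12+\frac{6\lfloor z_1\rfloor}{\pi^2Qn}$ and length $\ell_1=\min(1,\rho_1/\bar\theta_1)$.
- For $i\ge2$, $J_{p,i}$ has center $\frac14+\frac\phi\pi$ and length $\ell_i=\rho_i/\pi$.

Suppose $pz_i\in J_{p,i}$ for every $i$. Then $r\le\ell_1/2+1/n$, so each phase is within $\rho_i/2$ of its target modulo $\pi$, up to errors of the sizes displayed. These errors are $o(\rho_i)$, because $\rho_1\ge d^{-2+c}$ and $\rho_i\ge d^{-1+c}$ for $i\ge2$. Hence $k$ has the required properties.

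*Step 3: second moment.* Condition on $\lfloor z_1\rfloor$, and let $X$ count the primes for which all $m$ inclusions hold. The two hypotheses give $\prod_i\ell_i\ge d^{-1+c-o(1)}$. Thus $\mathbb EX=|\mathcal P|\prod_i\ell_i$ and every $p_0\ell_i$ are at least $d^{c/2-o(1)}$.

Let $p\ne p'$. Given $pz_i$ modulo one, $p'z_i$ is uniform on a coset of $p^{-1}\mathbb Z/\mathbb Z$. It therefore lies in $J_{p',i}$ with probability at most $\ell_i+1/p_0$. Chebyshev's inequality yields
$$\Pr(X=0)\le\frac1{\mathbb EX}+\prod_{i\le m}\Big(1+\frac1{p_0\ell_i}\Big)-1\le d^{-c/2+o(1)}.$$
A union bound over the $d^{o(1)}$ choices completes the proof. ∎

## 5 Derivation of the halting time

Fix $B$ and work on $\mathcal G_B$. Constants may depend on $B$. "With high probability" means that the probability of failure on $\mathcal G_B$ tends to zero. By Lemma 2.1, letting $B\to\infty$ at the end gives the theorems.

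Since $\gamma_1^2\asymp g_1^2d^{3-\nu}$, Proposition 4.1(b) and (4) show that with high probability
$$G_k\ge d^{-\nu+0.1}\qquad(1\le k\le d^{1.1}).\tag{7}$$
This excludes halting before step $d^{1.1}$ in all four theorems.

### 5.1 The water-filling law

*Proof of Theorem 1.1.* Put $M=L/h$ and $K_0=d^2h/M^2$. Then $M$ is bounded below and $M=o(L)$. Since the $u_i$ increase, each sum in (1) is the maximum of the corresponding partial sums of $h-tu_i$, the empty sum included. Hence
$$W=\max\Big\{\max_{j\ge1}\frac{jh-4L}{u_1+\dots+u_j},\ \max_{j\ge2}\frac{(j-1)h-2L}{u_2+\dots+u_j}\Big\}.\tag{8}$$

Both denominators are $\asymp j^3/d^2$. A ratio can be positive only if $j>2M$, and it is at most $Cd^2h/j^2$. The choice $j=\lceil8M\rceil$ gives a ratio of order $K_0$. So $W\asymp K_0$, and every maximizing index is $\asymp M$. Moreover, for some $c_1>0$,
$$W\cdot(\text{either denominator at }j)\ge c_1L\qquad\text{whenever }j>M.\tag{9}$$

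Choose $m=\lceil C_0M\rceil$, with $C_0$ so large that $m$ exceeds every maximizing index and $Wu_i\ge4h(i/m)^2$ for all $i$. Formula (5) now reads
$$\frac{G_k}\varepsilon\asymp\Big(\frac{K_0}k\Big)^3\frac{e^h}{h^{\nu+3}}\sum_i\omega_i(1-u_i)^{k+1}\sin^2\Phi_k(\theta_i),\qquad\omega_i=\frac{g_i^2}M\Big(\frac iM\Big)^{\nu-7}.\tag{10}$$
Fix $\delta\in(0,1)$.

*Lower bound.* Suppose $G_k\le\varepsilon$ for some $d^{1.1}\le k\le(1-\delta)W$. Let $j$ be a maximizing index in (8), and put $y_i=h-(1-\delta)Wu_i$. For $i\le m$ we have $(1-u_i)^{k+1}\ge\frac12e^{-ku_i}$. Thus, for a small constant $c_0$, (10) implies
$$\sum_{i\le j}a_i\sin^2\Phi_k(\theta_i)\le1,\qquad a_i=c_0h^{-\nu-3}\omega_ie^{y_i}.$$
The $a_i$ do not depend on $k$. We have $\sum_{i\le m}|\log g_i^2|=O_P(M)$ by (4). Also $\sum_{i\le m}|\log(i/M)|=O(M)$ and $M\log h=o(L)$. So with high probability
$$\prod_{i\le j}(ja_i)=\exp\Big(\sum_{i\le j}y_i+o(L)\Big),\qquad\sum_{i\le j}a_i\le e^{y_1}d^{o(1)}.$$

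Let $\rho\in[0,1]$ satisfy $\rho^2\sum_{i\le j}a_i\le1$. The arithmetic-geometric mean inequality gives
$$\prod_{i\le j}\big(\sin^2\Phi_k(\theta_i)+\rho^2\big)\le\prod_{i\le j}\frac2{ja_i}.$$
Comparing with Proposition 4.1(a), we get, for any fixed $c>0$,
$$\sum_{i\le j}y_i\le(4+c)L-2\log(1+d\rho)+o(L).$$
Take first $\rho=0$ and then $\rho^2=d^{-c}e^{-y_1}$. This yields
$$\sum_{i=1}^jy_i\le(4+3c)L,\qquad\sum_{i=2}^jy_i\le(2+3c)L.$$
The second choice is admissible when $y_1\ge0$; otherwise the second inequality is trivial.

By the choice of $j$ and (9), either the first sum is at least $(4+c_1\delta)L$ or the second is at least $(2+c_1\delta)L$. This is a contradiction when $3c<c_1\delta$. Together with (7), it shows that $T_\varepsilon>(1-\delta)W$ with high probability.

*Upper bound.* Let $K=(1+\delta)W$ and $c_2=\min(1,c_1\delta)$. We claim that
$$\sum_{i\ge1}(h-Ku_i)_+\le(4-c_2)L,\qquad\sum_{i\ge2}(h-Ku_i)_+\le(2-c_2)L.$$
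Indeed, partial sums ending at $j\le M$ are at most $L$, and those ending at $j>M$ are controlled by (8) and (9).

Choose a constant $\beta\in(0,1)$ with $\beta hm\le c_2L/2$, and set
$$\rho_i^2=\frac im\exp\big(-\beta h-(h-Ku_i)_+\big),\qquad i\le m.$$
Since $\prod_{i\le m}(i/m)\ge e^{-m}=d^{-o(1)}$, Proposition 4.2 applies with $c=c_2/5$ and $\phi=0$. At the resulting $k\in[K,(1+\delta)K]$, (10) gives
$$\frac{G_k}\varepsilon\le Ce^{-\beta h}\sum_{i\le m}\frac im\,\omega_i+C\sum_{i>m}\omega_ie^{-3h(i/m)^2}.$$
Given $A$, the right side has expectation $O(e^{-\beta h})=o(1)$. Hence $T_\varepsilon\le(1+\delta)^2W$ with high probability. ∎

### 5.2 The limit law and the cubic law

*Proof of Theorem 1.2.* We begin with the settling time. Write $t=k/d^2$. For $k\ge Bd$, (5) gives
$$G_k\le Cd^{-\nu}t^{-3}\sum_ig_i^2\,i\,e^{-ku_i}.\tag{11}$$
The increments of $\Phi_k(\theta_1)$ lie in $[\theta_1/4,2\theta_1]$. So for $Bd\le k\le d^3$, some $k'\in[k,k+Cd]$ has $\sin^2\Phi_{k'}(\theta_1)\ge1/2$, and then
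$$G_{k'}\ge c\,d^{-\nu}t^{-3}g_1^2e^{-ku_1}.\tag{12}$$

At $k=\lfloor(1-\delta)\kappa L/u_1\rfloor$, the right side of (12) exceeds $\varepsilon$ with high probability. For $k\ge(1+2\delta)\kappa L/u_1$ and large $d$, we have $ku_i\ge(1+\delta)\kappa L+i^2$. Then (11) is $o_P(\varepsilon)$, uniformly in $k$. Thus $S_\varepsilon=(1+o_P(1))\kappa L/u_1$.

Next, $h/L\to\kappa$ and $\lambda_d\to4$. On $\mathcal G_B$ the maximum in (8) involves boundedly many eigenvalues. By Lemma 2.1 and (R4), the ratios $\xi_i/i^2$ are almost surely bounded above and below. So $\Psi_\kappa$ is also attained at a finite index. Joint convergence follows from Theorem 1.1, (R4) and the continuous mapping theorem. Each ratio defining $\Psi_\kappa$ is less than $\kappa/\xi_1$, and some are positive.

Finally, $q$ is the least $j$ for which one of the two numerators is positive. Taking $j=q$ gives $\Psi_\kappa\ge c/\xi_q$. For $j\ge q$, each denominator that occurs is at least $j\xi_q/(q+1)$, so $\Psi_\kappa\le(q+1)\kappa/\xi_q$. The tail estimate follows from (R5). ∎

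Taking $t$ to be a large constant in (11) and a small constant in (12) shows that, at $\varepsilon=d^{-\nu}$, both $S_\varepsilon/d^2$ and its reciprocal are tight. This is the middle settling time in Table 1.

*Proof of Theorem 1.3.* Now $M\to\infty$. By Lemma 2.1, $d^2u_{\lceil xM\rceil}/M^2\to\pi^2x^2/16$ in probability for each $x>0$. By monotonicity, for each $s>0$,
$$\frac1L\sum_i(h-sK_0u_i)_+=\frac1M\sum_i\Big(1-\frac{sd^2u_i}{M^2}\Big)_+\longrightarrow\int_0^\infty\Big(1-\frac{s\pi^2x^2}{16}\Big)_+dx=\frac8{3\pi\sqrt s}.$$
The term $i=1$ contributes at most $1/M$, so the second constraint in (1) is the binding one. The limit equals $2$ at $s=16/(9\pi^2)$. Hence $W/K_0\to16/(9\pi^2)$ in probability, and Theorem 1.1 applies. ∎

### 5.3 The onset

*Proof of Theorem 1.4.* Let $K_1=\varepsilon^{-1/3}=d^2L^{-2\alpha}$ and $\chi_i=\langle w_i,\eta\rangle^2/\widetilde R^2$. Fix a small $\delta>0$ and define
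$$\mathcal A=[2,L^{1-\delta}],\qquad\mathcal B=[L^{1+\delta},L^{\alpha-\delta}],\qquad\Sigma_k(\mathcal I)=\sum_{i\in\mathcal I}\frac{\chi_i}i\sin^2\Phi_k(\theta_i).$$
Given $A$, the quadratic form $\sum_{i\in\mathcal I}\chi_i/i$ has mean $\sum_{i\in\mathcal I}1/i$ and variance at most $C\sum i^{-2}$. So it equals its mean up to $O_P(1)$.

*Reduction to the two blocks.* Let $d^{1.1}\le k\le K_1\log L$ and $i\in\mathcal A\cup\mathcal B$. Then $ku_i\to0$ uniformly. By Lemma 3.1, mode $i$ contributes to $k^3G_k$ the amount
$$(1+o(1))\tfrac8\pi\gamma_i^2u_i^{-3/2}\sin^2\Phi_k(\theta_i).$$
On $\mathcal G_B$, the variable $\frac8\pi i\gamma_i^2u_i^{-3/2}-C_*\chi_i$ has bounded absolute mean. This mean tends to zero whenever $i\to\infty$ with $i=o(d)$, by Lemma 2.1, (R1) and the bound $\mathbb E[|g_i^2-\chi_i|\mid A]\le C\sqrt{\lambda_i}$. Summing with weights $1/i$, the two blocks contribute
$$C_*\big(\Sigma_k(\mathcal A)+\Sigma_k(\mathcal B)\big)+o_P(\log L),$$
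uniformly in $k$.

For $k\ge K_1$, (5) bounds the contribution of any mode by $Cg_i^2i^{-1}\exp(-i^2/(BL^\alpha)^2)$. Summed outside $\mathcal A\cup\mathcal B$, this has mean $O(\delta\log L+1)$. So that sum is at most $\sqrt\delta\log L$, except with probability $O(\sqrt\delta)+o(1)$. Summed over all modes, the bound is $O_P(\log L)$. In particular, with high probability $G_k<\varepsilon$ for all $k>K_1\log L$.

*The block $\mathcal B$ averages.* By Markov's inequality, $\sum_{i\in\mathcal B}\chi_i^2/i^2\le L^{-1-\delta/2}$ with high probability. Fix any weights satisfying this bound and take the frequencies spread. For $k\ge d^{1.1}$ we have $\partial_\theta\Phi_k=(1+o(1))k$ and $k|I_i|\to\infty$. Hence $\mathbb E\sin^2\Phi_k(\theta_i)=\frac12+o(1)$.

By Hoeffding's inequality, $\Sigma_k(\mathcal B)$ deviates from its mean by more than one with probability at most $2\exp(-2L^{1+\delta/2})$. A union bound and Lemma 4.1 give, uniformly in $d^{1.1}\le k\le d^2$,
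$$\Sigma_k(\mathcal B)=\Big(\frac{\alpha-1}2-\delta+o_P(1)\Big)\log L .$$

*The block $\mathcal A$ synchronizes.* For every $k$,
$$0\le\Sigma_k(\mathcal A)\le\sum_{i\in\mathcal A}\chi_i/i=(1-\delta)\log L+O_P(1).$$
Apply Proposition 4.2 with $m=\lfloor L^{1-\delta}\rfloor$ and $\rho_i=1/L$, for both $\phi=0$ and $\phi=\pi/2$. It shows that both bounds are attained, up to $o_P(\log L)$, in every window $[K,(1+\delta)K]\subset[K_1,K_1\log L]$.

Consequently, outside an event of probability $O(\sqrt\delta)+o(1)$ and up to errors $O(\sqrt\delta)$, the ratio $k^3G_k/(C_*\log L)$ has three properties:

- it is at least $(\alpha-1)/2$ on $[d^{1.1},K_1\log L]$;
- it is at most $(\alpha+1)/2$ on $[K_1,K_1\log L]$;
- it attains both values in every such window.

Combine this with (7) and let $\delta\to0$. ∎

## Appendix A Location of the frequencies

We use the standard self-consistent equation for the resolvent; compare [19]. Only the negative real axis is needed, where four moments and a bounded density suffice.

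*Proof of Lemma 2.1.* Let $\sigma_i=d\sqrt{\lambda_i}$. For $20\le N\le d$ put $y=N/d$ and
$$Z=Z(N)=\sum_i\frac N{\sigma_i^2+N^2}=\frac yd\operatorname{tr}(H+y^2)^{-1}.$$
Let $a_r$ be the $r$th row of $A$, and define
$$\Omega_r=y(H-a_ra_r^T/d+y^2)^{-1},\qquad q_r=a_r^T\Omega_ra_r/d,\qquad Z_r=\operatorname{tr}\Omega_r/d.$$
Interlacing gives $0\le Z_r-Z\le1/N$. The Schur complement formula gives
$$Z=\frac1d\sum_r\frac1{y+q_r}.\tag{13}$$

Let $\mathbb E_r$ average over row $r$. Since $\|\Omega_r\|_{\rm op}\le1/y$, the fourth moment bound gives $\mathbb E_r(q_r-Z_r)^2\le CZ_r/N$.

If $NZ_r\ge5$, the eigenvalues of $5\Omega_r/\operatorname{tr}\Omega_r$ lie in $[0,1]$ and sum to five. This matrix is therefore a convex combination of rank-five orthogonal projections $\Pi$. By (R2), $\mathbb E_r\|\Pi a_r\|^{-4}\le C$. Jensen's inequality then gives $\mathbb E_r(Z_r/q_r)^2\le C$.

If $Z\le1/4$, then (13) and convexity force $d^{-1}\sum_rq_r\ge3$. Hence $d^{-1}\sum_r|q_r-Z_r|\mathbf 1\{Z_r\le2\}\ge1$, an event of probability at most $CN^{-1/2}$. If $Z>1/4$, then (13) gives
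$$|Z(y+Z)-1|\le\frac1d\sum_r\mathbf 1\{Z_r>\tfrac14\}\,\frac{|q_r-Z_r|+1/N}{q_r}.$$
By Cauchy–Schwarz the right side has mean at most $CN^{-1/2}$. Therefore, for every $\delta>0$,
$$\Pr\big(|Z(y+Z)-1|>\delta\big)\le C_\delta N^{-1/2}.\tag{14}$$

Take $\delta=1/2$. Except with probability $CN_0^{-1/2}$, we have $1/4\le Z(N)\le2$ for all powers of two $N\in[N_0,d]$. Let $\mathcal N(x)=\#\{i:\sigma_i\le x\}$. Since $\mathcal N(N)\le2NZ(N)$, it follows that $\mathcal N(x)\le8x$ for all $x\ge N_0$. In turn,
$$\frac N4\le NZ(N)\le\mathcal N(128N)+N^2\sum_{\sigma_i>128N}\sigma_i^{-2}\le\mathcal N(128N)+\frac N8.$$
Thus $\sigma_i\ge i/8$ for $i>8N_0$, and $\sigma_i\le C\max(i,N_0)$ for $i\le d/16$. The missing bounds follow from (R1). This proves the first assertion.

Now let $j\to\infty$ with $j=o(d)$, and put $\mu_d=j^{-1}\sum_i\delta_{\sigma_i^2/j^2}$. By (14), for each $t>0$ and in probability,
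$$\int\frac{d\mu_d(x)}{x+t^2}=\frac{Z(tj)}t\longrightarrow\frac1t=\int_0^\infty\frac{dx}{\pi\sqrt x\,(x+t^2)}.$$
Apply the continuity theorem for Stieltjes transforms along almost surely convergent subsequences. It gives $\mathcal N(xj)/j\to2x/\pi$ in probability, so $\sigma_j/j\to\pi/2$. The second assertion follows because $d\sin\theta_j=\sigma_j/\sqrt{\lambda_d}$. ∎
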